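\documentclass[notitlepage,a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{framed}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\numberwithin{equation}{section}

\begin{document}

\title{One index is enough: sharp dimension reduction in conditional moment inequalities for discrete choice models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen and Lee (2019) showed that the identified set of a semiparametric discrete choice model with sign restrictions is determined by moment inequalities conditional on two indexing variables. This paper shows that one indexing variable suffices, with no continuity or support condition on the covariates. In linear index models that variable does not involve the candidate parameter, and the inequalities are linear in the parameter. For binary choice we also find the exact limits of the reduction. We characterize all families of linear indices that preserve sharpness, and we give an integral test for the moment functions and index values that do so. As an application, we construct a polytope that covers the identified set in finite samples and, under regular point identification, shrinks at the rate of univariate nonparametric regression.

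\medskip
\noindent\textbf{Keywords:} \textit{partial identification, conditional moment inequalities, discrete choice, dimension reduction, Cram\'er--Wold device}

\medskip
\noindent\textbf{JEL codes:} C14, C25.
\end{abstract}

\section{Introduction}

Partially identified models, surveyed by \citet{manski2003} and \citet{tamer2010}, often restrict the data through conditional moment inequalities. General methods of inference are available \citep{andrews2013,clr2013}, but they lose precision as conditioning variables are added. It therefore matters how much conditioning can be discarded before identifying information is lost. We answer this question for discrete choice models with sign restrictions.

The leading case is the binary choice model
\begin{equation}
Y=1\{X'\beta\geq\varepsilon\},\label{model}
\end{equation}
in which $\beta$ lies in a known set $\Gamma\subset\mathbb R^d$ and the conditional $\tau$ quantile of $\varepsilon$ is zero \citep{manski1985,manski1988}. Under standard conditions the identified set is
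\begin{equation}
\Theta=\{b\in\Gamma:E[X'b\,(Y-\tau)\mid X]\geq0\text{ a.s.}\};\label{theta}
\end{equation}
see \citet{komarova2013} and \citet{blevins2015}. \citet[henceforth CL]{chen2019} proved that the $d$ conditioning variables can be replaced by two. That is, $\Theta$ equals
\begin{equation}
\widetilde\Theta=\{b\in\Gamma:E[X'b\,(Y-\tau)\mid X'b,X'\gamma]\geq0\text{ a.s. for all }\gamma\in\Gamma\}.\label{two}
\end{equation}
They also showed that two natural single-index versions fail, and remarked that two indices are needed.

Our main result is that $X'b$ can be deleted from the conditioning variables in \eqref{two}. Writing $\conv\Gamma$ for the convex hull of $\Gamma$, we prove that $\Theta$ equals
\begin{equation}
\Theta^*=\{b\in\Gamma:b'E[X(Y-\tau)\mid X'\gamma]\geq0\text{ a.s. for all }\gamma\in\conv\Gamma\}.\label{one}
\end{equation}
The regressions in \eqref{one} have a single regressor and do not depend on $b$, so one collection of them gives linear restrictions on all candidate values at once. The reduction to one index holds throughout the general class of CL, under a weaker sign restriction and without their continuity assumption (Theorem \ref{main}). Theorems \ref{subspaces} and \ref{levels} are converses. They give necessary and sufficient conditions for sharpness in terms of the conditioning indices, the values of the index, and the moment function.

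Three lines of work are close to ours. First, \citet{rosen2025} obtain sharp inequalities for binary choice that require neither smoothing nor a continuous covariate, and use them for finite-sample tests. Their moments have the form $(2Y-1)1\{X'b\geq0>X'\gamma\}$, so they use the signs of both indices and are step functions of $b$. \citet{horowitz2026} use inequalities linear in $b$, one for each support point of a discrete covariate vector, and extend the method to continuous covariates through interval bounds. The system \eqref{one} is linear in $b$ and sharp for every covariate distribution.

Second, conditioning on all single indices is a familiar device for moment \emph{equalities} \citep{bierens1982,escanciano2006,lavergne2008}. It rests on the Cram\'er--Wold theorem, whose analogue for inequalities is false in general (Section \ref{binary}). We show that sign restrictions restore it.

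Third, moments of $X(Y-\frac12)$ in a thin band around a hyperplane are used in learning theory to move a linear classifier towards the truth \citep{dktz2020a,zhang2021}. \citet{dktz2020b} refute a candidate $b$ by finding a nonnegative weight, a band indicator times a squared polynomial, under which $X'b\,(Y-\frac12)$ has negative mean. The geometry behind our proof is related to theirs. Those papers assume, however, that the densities of two-dimensional projections of $X$ are bounded below near the origin, which excludes partial identification.

Section \ref{binary} explains the result for binary choice, and Section \ref{general} states it in general. Section \ref{limits} contains the converses. Section \ref{cs} constructs a confidence set, Section \ref{msi} treats the monotone single index model, and Section \ref{conclusion} concludes. The proofs are in Appendix \ref{appendix}.

\section{Single-index moment inequalities for a binary choice model}\label{binary}

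Consider model \eqref{model} with $d\geq2$ and a known $\tau\in(0,1)$. Write $X=(X_1,\widetilde X)$ and $b=(b_1,\widetilde b)$, and let $\mu(X)=P(Y=1\mid X)-\tau$.

\begin{condition}\label{quantile}
$P(\varepsilon\leq0\mid X)=\tau$ almost surely.
\end{condition}

\begin{condition}\label{regular}
(i) Every $b\in\Gamma$ has $|b_1|=1$. (ii) Given $\widetilde X$, the covariate $X_1$ has a Lebesgue density. (iii) Given $X$, the error $\varepsilon$ has a positive density on some neighborhood of zero.
\end{condition}

CL impose both conditions. We need only the first. The second is recorded because the counterexamples in Section \ref{limits} will satisfy it.

\begin{lemma}\label{binarylemma}
Under Condition \ref{quantile} and $E\|X\|<\infty$, we have $\Theta=\widetilde\Theta=\Theta^*$.
\end{lemma}

The inclusions $\Theta\subset\widetilde\Theta\subset\Theta^*$ follow from iterated expectations. The reverse inclusion must use the model, because averaging can hide a violated inequality. For instance, if $X$ is standard normal, then $\|X\|^2-1$ is negative with positive probability. Yet its expectation given the projection $\Pi X$ on any subspace of dimension $k<d$ is $\|\Pi X\|^2+d-k-1\geq0$.

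To see why this cannot happen here, take $\gamma=(1-t)b+t\beta$ with $0<t<1$. On the hyperplane $x'\gamma=0$,
\[
x'\beta=-\frac{1-t}{t}\,x'b,\qquad\text{and hence}\qquad x'b\,\mu(x)\leq0 .
\]
An average over this hyperplane therefore has no positive term to offset a violation. As $t$ varies, these hyperplanes sweep out the whole region in which $x'b$ and $x'\beta$ have opposite signs. A hyperplane may have probability zero, so the proof works with thin bands and integrates over $t$. A band does contain points at which the two signs agree, but $x'b$ is small at those points. Theorem \ref{levels} shows that this last fact is indispensable.

The lemma is consistent with the counterexamples of CL. One of their single-index sets conditions only on $X'b$, which is the case $t=0$. The other multiplies $E(Y-\tau\mid X'\gamma)$ by $X'b$ outside the expectation, and the resulting inequality can fail even at $\beta$.

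\section{General results under sign restrictions}\label{general}

Let $Y$ and $X$ be vectors of outcomes and covariates. As in CL, the model specifies a set $C$ and known functions $G$ and $H$, and the true parameter $\beta$ belongs to $\Gamma$. Write
\[
G_{c,b}=G(X,c,b),\qquad H_c=H(Y,c),\qquad \mu_c=E(H_c\mid X).
\]

\begin{assumption}\label{sign}
For every $c\in C$, $E|H_c|<\infty$ and, almost surely,
\[
G_{c,\beta}\geq0\ \Longrightarrow\ \mu_c\geq0,\qquad G_{c,\beta}\leq0\ \Longrightarrow\ \mu_c\leq0 .
\]
\end{assumption}

This is the form of restriction used by \citet{rosen2025}. It is weaker than the requirement of CL that $\sgn\mu_c=\sgn G_{c,\beta}$. CL further assume that $P(G_{c,b}=0)=0$ for all $c$ and $b$, which we do not. Define
\begin{align*}
\Theta&=\{b\in\Gamma:G_{c,b}\,\mu_c\geq0\text{ a.s. for all }c\},\\
\Theta_0&=\{b\in\Gamma:\sgn G_{c,b}=\sgn\mu_c\text{ a.s. for all }c\}.
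\end{align*}
We call the model \emph{linear} if $G_{c,b}=Z_c'b$, where $Z_c\in\mathbb R^d$ is a known function of $X$.

We take $G_{c,b}H_c$ to be integrable, and likewise $Z_cH_c$ in the linear case. This costs no generality. One may divide $H_c$ by $1+|G_{c,b}|$ when examining $b$, or by $1+\|Z_c\|$, without affecting Assumption \ref{sign}, $\Theta$ or $\Theta_0$.

\begin{theorem}\label{main}
Let Assumption \ref{sign} hold and let $b\in\Gamma$.
\begin{enumerate}
\item[(i)] $b\in\Theta$ if and only if, for all $c\in C$, $\gamma\in\Gamma$ and $t\in(0,1)$,
\begin{equation}
E\big[G_{c,b}H_c\mid(1-t)G_{c,b}+tG_{c,\gamma}\big]\geq0\quad\text{a.s.}\label{gen}
\end{equation}
\item[(ii)] Suppose that the model is linear. Let $D\subset\mathbb R^d$ be any set whose closure contains $\conv\Gamma$, let $K$ be a continuous probability density with compact support, and let $0<h_k\to0$. Each of the following is equivalent to $b\in\Theta$:
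\begin{align}
&b'E[Z_cH_c\mid Z_c'\gamma]\geq0\ \text{ a.s.}&&\text{for all }c\in C,\ \gamma\in D;\label{lin}\\
&b'E[Z_cH_c\,K(Z_c'\gamma/h_k)]\geq0&&\text{for all }c\in C,\ \gamma\in D,\ k\geq1.\label{unc}
\end{align}
\item[(iii)] Suppose that $\sgn\mu_c=\sgn G_{c,\beta}$ a.s. for all $c$. Then $b\in\Theta_0$ if and only if $b\in\Theta$ and, for all $c\in C$ and $\gamma\in\Gamma$,
\begin{align}
&E[\sgn(G_{c,\gamma})H_c1\{G_{c,b}=0\}]=0,\label{tie1}\\
&E[\sgn(G_{c,b})H_c1\{G_{c,\gamma}=0\}]>0\quad\text{whenever }P(G_{c,\gamma}=0,\ G_{c,b}\neq0)>0.\label{tie2}
\end{align}
\end{enumerate}
\end{theorem}

The equivalence in Theorem 1 of CL is a consequence. Inequalities conditional on $(G_{c,b},G_{c,\gamma})$ are implied by $b\in\Theta$ and imply \eqref{gen}, so they are sharp. Under the continuity assumption of CL, \eqref{tie1} and \eqref{tie2} hold automatically, so $\Theta_0=\Theta$. Part (iii) is an elementary supplement that recovers the information in ties, which can matter with discrete covariates \citep{khan2026}.

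If nonlinear functions of the two indices were allowed, a scalar conditioning variable would be easy to find: their product would do. The content of the theorem is that a linear combination suffices. In a linear model such a combination is again an index of the model, and so $b$ drops out of the conditioning. If $C$ and $D$ are countable, \eqref{unc} describes $\Theta$ by countably many unconditional inequalities, each linear in $b$. Any finite number of them gives a polyhedral outer bound.

All four examples of CL, who verify the sign restrictions, are linear.

\subsection*{Example 1: Ordered choice}
Suppose that $Y\leq c$ exactly when $X'\theta+\varepsilon\leq\lambda_c$, and that Condition \ref{quantile} holds \citep{lee1992}. With $\beta=(\theta,\lambda)$, take $H_c=1\{Y\leq c\}-\tau$ and $Z_c=(-X,e_c)$, where $e_c$ is the $c$th unit vector.

\subsection*{Example 2: Multinomial choice}
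Suppose that the choice probabilities are ranked in the same way as the indices $X_j'\beta$ \citep{manski1975}. For a pair of alternatives $c=(j,l)$, take $H_c=1\{Y=j\}-1\{Y=l\}$ and $Z_c=X_j-X_l$.

\subsection*{Examples 3 and 4: Binary and ordered panels with fixed effects}
Impose the stationarity condition of \citet{manski1987}. For periods $s$ and $t$, take $Z_c=X_s-X_t$. In the binary model take $H_c=Y_s-Y_t$, and in the ordered model take $H_c=1\{Y_s>j\}-1\{Y_t>j\}$ for each category $j$.

\section{Necessary and sufficient conditions for sharpness}\label{limits}

We return to binary choice and ask whether any other reduction is possible. Fix $\tau$ and a set $\Gamma$ satisfying Condition \ref{regular}(i). Let $\mathcal P$ be the class of distributions generated by \eqref{model} with some $\beta\in\Gamma$, under Conditions \ref{quantile} and \ref{regular} and $E\|X\|<\infty$.

Conditioning on several linear indices amounts to conditioning on $\Pi_AX$, the orthogonal projection of $X$ on the span $A$ of their coefficient vectors. Fix $b\in\Gamma$ and a nonempty family $\mathcal A$ of linear subspaces of $\mathbb R^d$. The family may depend on $b$, and its members may have any dimensions. Call $\mathcal A$ \emph{sharp at $b$} if, for every distribution in $\mathcal P$,
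\[
b\in\Theta\iff E[X'b\,(Y-\tau)\mid\Pi_AX]\geq0\text{ a.s. for all }A\in\mathcal A .
\]

\begin{theorem}\label{subspaces}
The family $\mathcal A$ is sharp at $b$ if and only if the closure of $\bigcup_{A\in\mathcal A}A$ contains the segment from $b$ to $\gamma$ for every $\gamma\in\Gamma\setminus\{b,-b\}$. If this condition fails, then sharpness fails in a model where $\varepsilon$ is normal and independent of $X$, and $X$ has a bounded continuous density.
\end{theorem}

Thus only the union of the subspaces matters, and their dimensions play no role. The planes used by CL are sharp because they contain the segments, and they can be split into lines without loss. The theorem also explains why directions outside $\Gamma$ may be needed in \eqref{one} when $\Gamma$ is not convex.

CL observe that their reduction comes at the cost of a search over $\gamma$. The next result shows that such a search is unavoidable.

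\begin{corollary}\label{count}
Suppose that $\Gamma$ contains a nonempty relatively open subset of $\{b:b_1=1\}$. Let $\mathcal A$ consist of the column spaces of $d\times k$ matrices $R(u)$, $u\in[0,1]^m$, where $R$ is Lipschitz and has rank $k$ everywhere. If $\mathcal A$ is sharp at some $b\in\Gamma$, then $m+k\geq d$.
\end{corollary}

When $\Gamma$ is a box in $\{b:b_1=1\}$, the system \eqref{one} attains this bound with $k=1$ and $m=d-1$.

Two choices remain: the values of the index at which the inequality is imposed, and the moment function. Let $\Psi$ be the class of odd nondecreasing functions $\psi$ that are continuous and positive on $(0,\infty)$ and satisfy $\sup_{s>0}\psi(2s)/\psi(s)<\infty$. For $\psi\in\Psi$ and an open set $L\subset\mathbb R$, define
\[
\Theta(\psi,L)=\{b\in\Gamma:E[\psi(X'b)(Y-\tau)\mid X'\gamma]\geq0\text{ a.s. on }\{X'\gamma\in L\}\text{ for all }\gamma\in\Gamma\}.
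\]

\begin{theorem}\label{levels}
Let $\Gamma\subset\{b:b_1=1\}$ be bounded and convex, with more than one point. Then $\Theta(\psi,L)=\Theta$ for every distribution in $\mathcal P$ with bounded covariates if and only if
\begin{equation}
\int_{L\cap(-1,1)}\frac{ds}{|\psi(s)|}=\infty .\label{test}
\end{equation}
\end{theorem}

For $\psi(s)=s$, an arbitrarily short interval $L=(0,\delta)$ is enough, whereas no set bounded away from zero is. For $L=\mathbb R$ and $\psi(s)=\sgn(s)|s|^a$ with $a\geq0$, sharpness holds exactly when $a\geq1$. In particular, the maximum score moment $\sgn(X'b)(Y-\tau)$ is not sharp with one index, although with two indices it is interchangeable with $X'b\,(Y-\tau)$.

\section{A polyhedral $(1-\alpha)$ level confidence set}\label{cs}

We now show what the reduction delivers for inference in a smooth binary choice model. Let $(Y_i,X_i)_{i=1}^n$ be a random sample, let $\alpha\in(0,1)$, and put $p=d-1$. Distances and diameters are measured in the sup norm.

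\begin{condition}\label{smooth}
(i) $\Gamma$ is a convex polytope in $\{1\}\times[-1,1]^p$, and $\|\widetilde X\|_1\leq1$. (ii) Given $\widetilde X$, the covariate $X_1$ has a density $f$ bounded by a known constant $\Lambda$. (iii) For a known integer $\nu\geq2$, a version of $g(x)=\mu(x)f(x_1\mid\widetilde x)$ is $\nu$ times continuously differentiable in $x_1$, and its first and $\nu$th derivatives are bounded in absolute value by $\Lambda$.
\end{condition}

The numerical bounds in (i) can be arranged by rescaling when $\Gamma$ and $\widetilde X$ are bounded. No lower bound is placed on $f$, so partial identification is allowed. Define
\[
M(\gamma)=E[\widetilde X\,g(-\widetilde X'\widetilde\gamma,\widetilde X)],\qquad S(\gamma)=E[(Y-\tau)1\{X'\gamma\geq0\}].
\]
The vector $M(\gamma)$ is the density-weighted regression of $\widetilde X(Y-\tau)$ on $X'\gamma$, evaluated at zero. It is also the gradient of the score $S$ with respect to $\widetilde\gamma$. At the index value zero, the inequalities in \eqref{one} become
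\begin{equation}
(\widetilde b-\widetilde\gamma)'M(\gamma)\geq0\quad\text{for all }\gamma\in\Gamma,\label{minty}
\end{equation}
which is a variational inequality of the type introduced by \citet{minty1962}.

Let $K_\nu$ be a kernel that vanishes outside $[-1,1]$, has Lipschitz constant $\bar K$ on $\mathbb R$, integrates to one, and has zero moments of orders $1,\dots,\nu-1$. Put $h=n^{-1/(2\nu+1)}$. Divide $\{1\}\times[-1,1]^p$ into $(2n)^p$ closed cubes $Q_j$ with side $1/n$ and centers $\gamma_j$, and set
\[
\widehat M_j=\frac1{nh}\sum_{i=1}^n\widetilde X_i(Y_i-\tau)K_\nu(X_i'\gamma_j/h).
\]
This is the gradient of the smoothed score of \citet{horowitz1992}. The critical values are built from
\begin{gather*}
e(\ell)=\bar K\Big(3\sqrt{\frac{\Lambda\ell}{nh}}+\frac{\ell}{nh}\Big),\qquad
\ell_0=\log\frac{2^{p+1}}{\alpha},\qquad\ell_1=\log\frac{2(4n)^p}{\alpha},\\
\lambda_n=e(\ell_1)/h,\qquad r_n=\Lambda\bar Kh^\nu+e(\ell_0)+(\Lambda+\lambda_n)/n .
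\end{gather*}
For fixed $d$ and $\alpha$, we have $r_n=O(n^{-\nu/(2\nu+1)})$ and $\lambda_n=O(h^{\nu-1}\sqrt{\log n})\to0$. The critical values are lowered as parameter values are eliminated, in the spirit of the step-down method of \citet{romano2010}.

\begin{framed}
\begin{enumerate}
\item Set $\widehat\Theta^{(0)}=\Gamma$ and $k_n=\lceil\log_2(2n)\rceil$.
\item For $k=0,\dots,k_n-1$:
\begin{enumerate}
\item compute the diameter $\Delta_k$ of $\widehat\Theta^{(k)}$ (zero if it is empty), and put $s_k=(r_n+\lambda_n\Delta_k)\Delta_k$;
\item let $\widehat\Theta^{(k+1)}$ be the set of $b\in\widehat\Theta^{(k)}$ such that
\[
(\widetilde b-\widetilde\gamma)'\widehat M_j\geq-s_k\quad\text{for all }j\text{ and all }\gamma\in Q_j\cap\widehat\Theta^{(k)}.
\]
\end{enumerate}
\item Report $\widehat\Theta=\widehat\Theta^{(k_n)}$.
\end{enumerate}
\end{framed}

In step 2(b) each cube contributes at most one linear inequality in $b$, found by maximizing $\widetilde\gamma'\widehat M_j$ over $Q_j\cap\widehat\Theta^{(k)}$. Every iterate is therefore a convex polytope, and all the optimizations are linear programs.

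\begin{theorem}\label{confidence}
Under Conditions \ref{quantile} and \ref{smooth}, for every $n$ there is an event of probability at least $1-\alpha$ on which the following hold.
\begin{enumerate}
\item[(i)] $\Theta\subset\widehat\Theta$.
\item[(ii)] $\sup_{b\in\widehat\Theta}\dist(b,\Theta)\leq\epsilon_n$, where $\epsilon_n\to0$ is a nonrandom sequence that may depend on the distribution.
\item[(iii)] If $S(\beta)-S(b)\geq c_0\|b-\beta\|_\infty^2$ on $\Gamma$ for some $c_0>0$, and $\lambda_n\leq c_0/192$, then the diameter of $\widehat\Theta$ is at most $\max\{192r_n/c_0,\,1/n\}$.
\end{enumerate}
\end{theorem}

The procedure requires no knowledge of $c_0$ or of whether $\beta$ is point identified. The rate in (iii) is $n^{-\nu/(2\nu+1)}$, with no logarithmic factor. By comparison, the optimal rate for estimating a regression on two indices with $\nu$ derivatives is $n^{-\nu/(2\nu+2)}$ \citep{stone1982}. Our rate is that of the smoothed maximum score estimator, which \citet{horowitz1993} showed to be the best possible for point estimation under closely related smoothness conditions. Two limitations should be noted. The constants $\nu$ and $\Lambda$ must be supplied, and the number of cubes grows exponentially with $d$. Theorem \ref{confidence} thus concerns statistical precision and makes no claim of fast computation.

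\section{Application to the monotone single index model}\label{msi}

Suppose that $E|Y|<\infty$ and $E(Y\mid X)=F(X'\beta)$ for some $\beta\in\Gamma$ and an unknown nondecreasing function $F$; see \citet{han1987}. For two independent draws $(Y,X)$ and $(Y^*,X^*)$, let $Z=X-X^*$ and $H=Y-Y^*$, with the integrability convention of Section \ref{general}. The set studied by CL is
\[
\Theta=\{b\in\Gamma:Z'b\,E(H\mid X,X^*)\geq0\text{ a.s.}\}.
\]
Their Theorem 2 characterizes it with two indices for each draw, assuming that $F$ is strictly increasing and that the indices have no atoms. One index for the pair is enough, and neither assumption is needed.

\begin{corollary}\label{monotone}
In this model, $\Theta=\{b\in\Gamma:b'E[ZH\mid Z'\gamma]\geq0\text{ a.s. for all }\gamma\in\conv\Gamma\}$.
\end{corollary}

\section{Conclusions}\label{conclusion}

Under sign restrictions, moment inequalities conditional on all covariates are equivalent to moment inequalities conditional on one index. In linear models that index is free of the candidate parameter, and the inequalities are linear. For binary choice, we have characterized the conditioning subspaces, the index values and the moment functions in $\Psi$ for which sharpness holds.

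Our equivalences, like that of CL, presume that the model is correctly specified. We have also not compared the finite-sample power of tests based on \eqref{unc} with that of existing tests. Combining these linear inequalities with data-driven critical values would be a useful next step.

\appendix
\section{Appendix}\label{appendix}

\subsection{An auxiliary lemma}

\begin{lemma}\label{sweep}
Let $\psi\in\Psi$, and let $U,V,\mu$ be random variables with $E|\mu|+E|\psi(U)\mu|<\infty$. Suppose that, almost surely, $\mu\geq0$ on $\{V\geq0\}$ and $\mu\leq0$ on $\{V\leq0\}$. Let $w_k$ be continuous probability densities that vanish outside $[-\delta_k,\delta_k]$, where $\delta_k\to0$, and satisfy
\[
B:=\sup_{k,s}|\psi(s)|w_k(s)<\infty .
\]
If $P(U\mu<0)>0$, then for every sufficiently large $k$ there is $t\in(0,1)$ such that
\[
E\big[\psi(U)\,\mu\,w_k((1-t)U+tV)\big]<0 .
\]
\end{lemma}

\begin{proof}
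Put $W_t=(1-t)U+tV$. Where $\mu\neq0$, the variable $V$ is nonzero and has the sign of $\mu$. Hence $UV<0$ on $\{U\mu<0\}$ and $UV>0$ on $\{U\mu>0\}$. On the former event, $W_t$ vanishes at $t^*=|U|/(|U|+|V|)\in(0,1)$. Choose $T\in(0,1)$ such that $N=\{U\mu<0,\ t^*<T\}$ has positive probability, and let $I_k=\int_0^Tw_k(W_t)\,dt$. Each $w_k$ is bounded, so Fubini's theorem gives
\begin{equation}
\int_0^TE[\psi(U)\mu\,w_k(W_t)]\,dt\leq E\big[|\psi(U)\mu|I_k1\{U\mu>0\}\big]-E\big[|\psi(U)\mu|I_k1_N\big].\label{split}
\end{equation}

On $\{U\mu>0\}$ we have $|W_t|\geq(1-T)|U|>0$ for $t\in[0,T]$. By monotonicity and the doubling property of $\psi$, there is a constant $C_T$ such that $|\psi(U)|\leq C_T|\psi(W_t)|$ there. Thus $|\psi(U)\mu|I_k\leq C_TB|\mu|$ on this event. Moreover, $I_k=0$ as soon as $\delta_k<(1-T)|U|$. By dominated convergence, the first term on the right of \eqref{split} tends to zero.

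On $N$, the map $t\mapsto W_t$ is affine, has slope $\pm(|U|+|V|)$, and vanishes at an interior point of $[0,T]$. For each outcome in $N$, its range therefore contains $[-\delta_k,\delta_k]$ for all large $k$, and then $I_k=1/(|U|+|V|)$. By Fatou's lemma,
\[
\liminf_{k\to\infty}E\big[|\psi(U)\mu|I_k1_N\big]\geq E\Big[\frac{|\psi(U)\mu|}{|U|+|V|}1_N\Big]>0 .
\]
The left side of \eqref{split} is therefore negative for all large $k$, and so is its integrand at some $t\in(0,T)$.
\end{proof}

\subsection{Proofs of the characterizations}

\begin{proof}[Proof of Theorem \ref{main}]
If $b\in\Theta$, then $E(G_{c,b}H_c\mid X)\geq0$ almost surely. Iterated expectations give \eqref{gen} and, in the linear case, \eqref{lin}. Also, \eqref{lin} implies \eqref{unc} because $K\geq0$.

Suppose that $b\notin\Theta$, and choose $c$ with $P(G_{c,b}\mu_c<0)>0$. Take $K$ and $h_k$ as in (ii); for (i), any such choice will do. Apply Lemma \ref{sweep} with $U=G_{c,b}$, $V=G_{c,\beta}$, $\mu=\mu_c$, $\psi(s)=s$ and $w_k(s)=K(s/h_k)/h_k$. Here $B=\sup_u|u|K(u)<\infty$. We obtain $k$ and $t\in(0,1)$ such that
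\begin{equation}
E\big[G_{c,b}H_c\,w_k((1-t)G_{c,b}+tG_{c,\beta})\big]<0 .\label{negative}
\end{equation}
Hence \eqref{gen} fails at $\gamma=\beta$, which proves (i).

In the linear case, the function $\gamma\mapsto E[Z_c'b\,H_c\,w_k(Z_c'\gamma)]$ is continuous on $\mathbb R^d$ by dominated convergence. By \eqref{negative}, it is negative on a neighborhood of $(1-t)b+t\beta$. That neighborhood meets $D$, so \eqref{unc} fails. This proves (ii). Note that the argument uses only that the closure of $D$ contains the segment from $b$ to $\beta$.

For (iii), let $b\in\Theta_0$. Then $b\in\Theta$, and $\mu_c=0$ on $\{G_{c,b}=0\}$, which gives \eqref{tie1}. The expectation in \eqref{tie2} equals $E[|\mu_c|1\{G_{c,\gamma}=0\}]$, and $|\mu_c|>0$ on $\{G_{c,b}\neq0\}$, which gives \eqref{tie2}. Conversely, suppose that $b\in\Theta$ satisfies both conditions, and take $\gamma=\beta$. Then \eqref{tie1} says that $\mu_c=0$ almost surely on $\{G_{c,b}=0\}$. The expectation in \eqref{tie2} is zero, so $P(\mu_c=0,\ G_{c,b}\neq0)=0$. Thus $G_{c,b}$ and $\mu_c$ vanish together almost surely. Since their product is nonnegative, their signs agree.
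\end{proof}

\begin{proof}[Proof of Lemma \ref{binarylemma} and Corollary \ref{monotone}]
Condition \ref{quantile} implies Assumption \ref{sign} with $Z=X$ and $H=Y-\tau$, because the conditional distribution function of $\varepsilon$ is nondecreasing. Theorem \ref{main}(ii) gives $\Theta=\Theta^*$, and $\widetilde\Theta$ lies between these sets. For the corollary, regard the pair of draws as one observation with covariates $(X,X^*)$. Then $E(Y-Y^*\mid X,X^*)=F(X'\beta)-F(X^{*\prime}\beta)$, so Assumption \ref{sign} holds with index $Z'\beta$, and Theorem \ref{main}(ii) applies again.
\end{proof}

\subsection{Proofs of the conditions for sharpness}

\begin{proof}[Proof of Theorem \ref{subspaces}]
\emph{Sufficiency.} If $b\in\Theta$, all the inequalities hold by iterated expectations. Let $b\notin\Theta$, so that $\beta\neq b$. If $\beta=-b$, then $X'b\,\mu(X)$ is nonpositive and has negative mean, so the inequality fails for every $A$. Otherwise, the closure of $D=\bigcup_{A\in\mathcal A}A$ contains the segment from $b$ to $\beta$. The proof of Theorem \ref{main}(ii) then yields $A\in\mathcal A$, $\gamma\in A$ and a bounded $w\geq0$ with $E[X'b\,(Y-\tau)w(X'\gamma)]<0$. Since $X'\gamma=(\Pi_AX)'\gamma$, the inequality for $A$ fails.

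\emph{Necessity.} Suppose that the closure of $D$ omits a point of the segment from $b$ to some $\beta\in\Gamma\setminus\{b,-b\}$. We construct a model with true value $\beta$. Being closed, that set omits a point $\gamma_0=(1-t)b+t\beta$ with $0<t<1$. Let $\eta>0$ be the Euclidean distance from $\gamma_0$ to $D$. Let $\mathcal K$ be the set of orthogonal projection matrices $\Pi$ with $\|\gamma_0-\Pi\gamma_0\|\geq\eta$. This set is compact and contains every $\Pi_A$.

The vectors $b$ and $\beta$ are linearly independent, because $|b_1|=|\beta_1|=1$ and $\beta\neq\pm b$. Choose $x_0$ with $x_0'b=t$ and $x_0'\beta=-(1-t)$, and put $q(x)=(x'b)(x'\beta)$. Then $q(x_0)<0$.

We claim that, for each $\Pi\in\mathcal K$, the function $q$ is positive somewhere on $x_0+\ker\Pi$. Let $z=\gamma_0-\Pi\gamma_0\in\ker\Pi$. We have
\[
q(x_0+sz)=(t+s\,z'b)\,(-(1-t)+s\,z'\beta).
\]
The two factors are linearly independent affine functions of $s$, since the determinant of their coefficients is $tz'\beta+(1-t)z'b=z'\gamma_0=\|z\|^2>0$. One of them is therefore nonconstant, and the other is nonzero at its root. The product changes sign at that root, which proves the claim.

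Let $\varepsilon$ be independent of $X$ and normal, with unit variance and $\tau$ quantile zero. Then $\mu(x)$ is continuous and has the sign of $x'\beta$. Define
\[
\rho_+(x)=\frac{\max\{q(x),0\}}{1+\|x\|^3},\qquad F_+(x)=x'b\,\mu(x)\rho_+(x).
\]
The function $F_+$ is bounded, continuous and nonnegative, and it is positive where $q>0$. For $\xi\sim N(0,I_d)$, let
\[
J_+(\Pi,y)=E\,F_+(\Pi y+(I-\Pi)\xi).
\]
This is jointly continuous by dominated convergence. The vector $\Pi y+(I-\Pi)\xi$ has support $y+\ker\Pi$, so the claim gives $J_+(\Pi,x_0)>0$ on $\mathcal K$. By compactness, there are $m>0$ and a closed ball $\mathcal B$ with center $x_0$ and radius $r>0$ such that $J_+\geq m$ on $\mathcal K\times\mathcal B$ and $q<0$ on $\mathcal B$.

Put $\rho_-(x)=\max\{r-\|x-x_0\|,0\}$, and define $F_-$ and $J_-$ from $\rho_-$ in the same way. Let $\delta=m/\sup|F_-|$. Give $X$ the density $\kappa(\rho_++\delta\rho_-)\phi_d$, where $\phi_d$ is the standard normal density and $\kappa$ is the normalizing constant. This density is bounded and continuous, and the model belongs to $\mathcal P$. Since $P(X\in\mathcal B)>0$, we have $b\notin\Theta$.

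Fix $\Pi\in\mathcal K$ and $y\in\mathbb R^d$. If $y+\ker\Pi$ misses $\mathcal B$, then $J_-(\Pi,y)=0$. Otherwise $\Pi y=\Pi\bar y$ for some $\bar y\in\mathcal B$, and $J_+(\Pi,y)\geq m\geq\delta|J_-(\Pi,y)|$. In both cases $(J_++\delta J_-)(\Pi,y)\geq0$. Since $\Pi\xi$ and $(I-\Pi)\xi$ are independent, every bounded measurable $w\geq0$ satisfies
\[
E[X'b\,(Y-\tau)w(\Pi X)]=\kappa E\big[w(\Pi\xi)\,(J_++\delta J_-)(\Pi,\xi)\big]\geq0 .
\]
The conditional inequality thus holds for every $A\in\mathcal A$, and $\mathcal A$ is not sharp at $b$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{count}]
The union $D$ of the subspaces is the image of $[0,1]^m\times\mathbb R^k$ under the locally Lipschitz map $(u,z)\mapsto R(u)z$. It is closed, because $[0,1]^m$ is compact and the smallest singular value of $R(u)$ is bounded away from zero. By Theorem \ref{subspaces}, $D$ contains $\Gamma\setminus\{b,-b\}$. Being a cone, it then has positive Lebesgue measure in $\mathbb R^d$. This is impossible if $m+k<d$.
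\end{proof}

\begin{proof}[Proof of Theorem \ref{levels}]
Iterated expectations give $\Theta\subset\Theta(\psi,L)$.

\emph{Sufficiency.} Assume \eqref{test}. The function $1/|\psi|$ is bounded outside each neighborhood of zero, so its integral over the open set $L_k=\{s\in L:0<|s|<1/k\}$ is infinite. Choose a continuous $\chi_k:\mathbb R\to[0,1]$ with compact support in $L_k$ such that $a_k=\int\chi_k/|\psi|\geq1$. The densities $w_k=\chi_k/(a_k|\psi|)$, set to zero at the origin, satisfy the conditions of Lemma \ref{sweep} with $B\leq1$. If $b\in\Gamma\setminus\Theta$, the lemma gives $k$ and $\gamma=(1-t)b+t\beta\in\Gamma$ such that $E[\psi(X'b)(Y-\tau)w_k(X'\gamma)]<0$. As $w_k$ vanishes outside $L$, it follows that $b\notin\Theta(\psi,L)$.

\emph{Necessity.} Suppose that the integral is finite. Take distinct $b,\beta\in\Gamma$ and a vector $\widetilde x_0$ with $\widetilde x_0'(\widetilde b-\widetilde\beta)=1$. Let $P_1$ be the law of $(U-\widetilde x_0'\widetilde b,\ \widetilde x_0)$, where $U$ is uniform on $(0,1)$. Under $P_1$, we have $X'b=U$ and $X'\beta=U-1$. Moreover, each $X'\gamma$ with $\gamma\in\Gamma$ is uniform on an interval of length one. Since $\Gamma$ is bounded, all these intervals lie in $(-R,R)$ for some $R$.

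Let $P_0$ be the image of the finite, possibly zero, measure $1\{s\in L,\ |s|<R\}\,ds/|\psi(s)|$ under $s\mapsto(s,0,\dots,0)$. At such a point, $x'\gamma=s$ for all $\gamma\in\Gamma$. Give $X$ the law $\kappa\{P_0+P_1/\psi(1)\}$, where $\kappa$ is the normalizing constant.

Let $a=\min\{\tau,1-\tau\}$, and let $\xi$ be independent of $X$ and uniform on $(-\tau/a,(1-\tau)/a)$. Set $\varepsilon=|X'\beta|\xi$ if $X'\beta\neq0$, and $\varepsilon=\xi$ otherwise. This model belongs to $\mathcal P$, has bounded covariates, and satisfies $\mu(x)=a\sgn(x'\beta)$. Because of the component $P_1$, we have $b\notin\Theta$. On the other hand, for $\gamma\in\Gamma$ and any bounded measurable $w\geq0$ that vanishes outside $L$,
\[
E[\psi(X'b)(Y-\tau)w(X'\gamma)]=\kappa a\Big\{\int_{-R}^Rw(s)\,ds-\int\frac{\psi(x'b)}{\psi(1)}\,w(x'\gamma)\,dP_1(x)\Big\}\geq0 .
\]
The inequality holds because, under $P_1$, $\psi(X'b)\leq\psi(1)$ and $X'\gamma$ has a density bounded by one on $(-R,R)$. Hence $b\in\Theta(\psi,L)$.
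\end{proof}

\subsection{Proof of the properties of the confidence set}

\begin{proof}[Proof of Theorem \ref{confidence}]
\emph{Step 1: population facts.} We have $S(\gamma)=E\int_{-\widetilde X'\widetilde\gamma}^\infty g(u,\widetilde X)\,du$. Since $g$ is bounded and continuous in its first argument, $S$ is continuously differentiable in $\widetilde\gamma$ with gradient $M$. Condition \ref{smooth} also gives
\begin{equation}
\|M(\gamma)-M(\bar\gamma)\|_1\leq\Lambda\|\gamma-\bar\gamma\|_\infty .\label{lip}
\end{equation}
As $P(X'b=0)=0$, we have $S(\beta)-S(b)=E[|\mu(X)|1\{X'b\,\mu(X)<0\}]$. Thus $\Theta$ is the set of maximizers of $S$ on $\Gamma$, and it is compact.

If $b\in\Theta$, then for almost every $\widetilde x$ we have $x'b\,g(x)\geq0$ for almost every $x_1$, and hence by continuity for all $x_1$. Setting $x_1=-\widetilde x'\widetilde\gamma$ and integrating over $\widetilde x$ shows that $b$ satisfies \eqref{minty}.

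\emph{Step 2: estimation error.} We use Bernstein's inequality in the following form \citep[Theorem 2.10]{blm2013}. If $\zeta_1,\dots,\zeta_n$ are i.i.d. with $|\zeta_i|\leq m$ and $E\zeta_i^2\leq v$, then their average exceeds its mean by more than $\sqrt{2v\ell/n}+m\ell/n$ with probability at most $e^{-\ell}$.

Fix $j_0$ with $\beta\in Q_{j_0}$. For $\sigma\in\{-1,1\}^p$, let $\zeta_{\sigma,j}=h^{-1}\sigma'\widetilde X(Y-\tau)K_\nu(X'\gamma_j/h)$. Consider the variables
\[
\zeta_{\sigma,j_0}\qquad\text{and}\qquad\frac{h\,(\zeta_{\sigma,j}-\zeta_{\sigma,j_0})}{\|\gamma_j-\gamma_{j_0}\|_\infty},\quad j\neq j_0 .
\]
Each is bounded in absolute value by $\bar K/h$, because $\|\widetilde X\|_1\leq1$, $|K_\nu|\leq\bar K$ and $K_\nu$ is $\bar K$-Lipschitz. Each vanishes outside an event of probability at most $4\Lambda h$, so its second moment is at most $4\Lambda\bar K^2/h$. Apply Bernstein's inequality with $\ell_0$ to the $2^p$ variables of the first kind, and with $\ell_1$ to the at most $(4n)^p$ variables of the second kind. With probability at least $1-\alpha$,
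\[
\|\widehat M_j-E\widehat M_j\|_1\leq e(\ell_0)+\lambda_n\|\gamma_j-\gamma_{j_0}\|_\infty\quad\text{for all }j.
\]
We work on this event from now on.

A change of variables gives $E\widehat M_j=E[\widetilde X\int g(hu-\widetilde X'\widetilde\gamma_j,\widetilde X)K_\nu(u)\,du]$. By Taylor's theorem and the moment conditions on the kernel, $\|E\widehat M_j-M(\gamma_j)\|_1\leq\Lambda\bar Kh^\nu$. For $\gamma\in Q_j$, we have $\|\gamma_j-\gamma_{j_0}\|_\infty\leq\|\gamma-\beta\|_\infty+1/n$. Together with \eqref{lip}, these bounds yield
\begin{equation}
\|\widehat M_j-M(\gamma)\|_1\leq r_n+\lambda_n\|\gamma-\beta\|_\infty\quad\text{for all }j\text{ and all }\gamma\in Q_j.\label{error}
\end{equation}

\emph{Step 3: coverage.} Suppose that $\Theta\subset\widehat\Theta^{(k)}$, as is true for $k=0$. Then $\beta\in\widehat\Theta^{(k)}$, and \eqref{error} gives
\begin{equation}
\|\widehat M_j-M(\gamma)\|_1\,\Delta_k\leq s_k\quad\text{for all }\gamma\in Q_j\cap\widehat\Theta^{(k)}.\label{local}
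\end{equation}
For $b\in\Theta$ and such $\gamma$, \eqref{minty} and \eqref{local} imply $(\widetilde b-\widetilde\gamma)'\widehat M_j\geq-s_k$. Hence $\Theta\subset\widehat\Theta^{(k+1)}$, and (i) follows by induction.

\emph{Step 4: precision.} Let $b\in\widehat\Theta^{(k+1)}$, and let $\theta$ be a point of $\Theta$ nearest to $b$. By convexity, $\gamma(t)=b+t(\theta-b)$ belongs to $\widehat\Theta^{(k)}$ for $t\in[0,1]$. If $\gamma(t)\in Q_j$, the definition of $\widehat\Theta^{(k+1)}$ gives $t(\widetilde\theta-\widetilde b)'\widehat M_j\leq s_k$. By \eqref{local}, for $t\in[\frac12,1]$,
\[
\frac{d}{dt}S(\gamma(t))=(\widetilde\theta-\widetilde b)'M(\gamma(t))\leq\frac{s_k}{t}+s_k\leq3s_k .
\]
Integrating and using $S(\theta)=S(\beta)$ gives the first statement below. The second follows from the triangle inequality and the choice of $\theta$:
\begin{equation}
S(\beta)-S(\gamma(\tfrac12))\leq\tfrac32s_k,\qquad\dist(\gamma(\tfrac12),\Theta)=\tfrac12\dist(b,\Theta).\label{mid}
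\end{equation}
Since $\widehat\Theta\subset\widehat\Theta^{(1)}$ and $\Delta_0\leq2$, the bound in (ii) holds with
\[
\epsilon_n=2\sup\{\dist(\gamma,\Theta):\gamma\in\Gamma,\ S(\beta)-S(\gamma)\leq3(r_n+2\lambda_n)\}.
\]
This tends to zero, because $\Theta$ is the set of maximizers of the continuous function $S$ on the compact set $\Gamma$.

Under the hypothesis of (iii), $\Theta=\{\beta\}$, and \eqref{mid} gives $\|b-\beta\|_\infty^2\leq6s_k/c_0$. Therefore
\[
\Delta_{k+1}^2\leq\frac{24}{c_0}\,(r_n\Delta_k+\lambda_n\Delta_k^2).
\]
If $\lambda_n\leq c_0/192$ and $\Delta_k\geq192r_n/c_0$, the right side is at most $\Delta_k^2/4$. The diameters are nonincreasing, start from at most $2$, and are at least halved at each step until they fall below $192r_n/c_0$. Since $2\cdot2^{-k_n}\leq1/n$, this proves (iii).
\end{proof}

\end{document}
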